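# More factors than series: identification of spatio-temporal factor models in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatio-temporal panels often have few series and many lattice points, whereas general factor models are identified only as the number $n$ of series diverges. We study how many factors the autocovariances identify at fixed $n$, when the loadings are unrestricted filters of bounded range. First, for a centrally symmetric spatial neighbourhood $K$ and many time lags, the largest number of generically identified factors is asymptotic to $\mu(K)n$, where $\mu(K)$ is Plünnecke's magnification ratio. This ratio is $1$ for time series and at least $3/2$ otherwise. The result allows sparse idiosyncratic cross-correlation of unknown pattern. Second, for long ranges and orthogonal idiosyncratic components we find the exact threshold: on a plane observed over time, $n\ge5$ series identify $q$ factors if and only if $q\le 4n-5$. Third, about $3n/2$ factors are identified even with the shortest ranges. In all these cases the number of factors is consistently estimable, and the loadings are estimable at the parametric rate up to a constant rotation. No eigen-gap, fundamentalness or non-Gaussianity is required.

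*MSC:* 62H25, 62M40, 62R01. *Keywords:* factor models, random fields, generic identification, Ledermann bound.

## 1. Introduction

### 1.1. Few series, many locations

Barigozzi, La Vecchia and Liu (2023) introduced the General Spatio-Temporal Factor Model (GSTFM), which extends the theory of Forni, Hallin, Lippi and Reichlin (2000) and Forni and Lippi (2001) to random fields on a lattice. Each of $n$ fields is the sum of a common component, driven by $q$ white noises, and an idiosyncratic component. The two are told apart by $q$ spectral eigenvalues that diverge with $n$.

Two difficulties remain. The first is that $n$ need not be large. In the brain imaging application of that paper, $n$ lies between 26 and 41, while each series is observed at $110\times130$ lattice points. The second is that the loadings are determined only up to a frequency-dependent rotation. In time series this is usually removed by assuming that the shocks are Wold innovations, an assumption that can fail (Lippi and Reichlin, 1994). A spatial lattice does not even have a preferred past.

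It is therefore natural to ask how much identification space itself provides. We show that, when shocks have bounded range, each spatial dimension can double the number of identified factors. That number then exceeds the number of series.

### 1.2. Our contributions in brief

Let $q^*$ be the largest number of factors for which generic loadings are determined by the autocovariances, up to a constant orthogonal matrix.

(i) For loadings supported on a symmetric spatial set $K$ and on lags $0,\dots,m$, we prove that $q^*<\mu(K)(n-1)$ and that $q^*/n\to\mu(K)$ as $n,m\to\infty$ (Theorem 4.1). Counting parameters can give a different, and wrong, constant.

(ii) For sufficiently long boxes in $\mathbb Z^d$ and $n>\max(2,2^{d-1})$, we prove that $q^*=2^{d-1}(n-1)-1$ exactly (Theorem 4.2).

(iii) For every three-dimensional box, down to $2\times2\times2$, we prove that $q^*\ge3\lfloor(n-3)/2\rfloor$ (Theorem 4.3).

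(iv) At fixed $n$, we estimate $q$ consistently and the loadings at the square root of the number of lattice points (Theorem 5.1).

### 1.3. Related work

In static factor analysis, the counting bound $(n-q)^2\ge n+q$ is due to Ledermann (1937). Generic local identification was proved by Shapiro (1985), and generic global identification under strict inequality by Bekker and ten Berge (1997). For dynamic models with orthogonal idiosyncratic components, the frequency-wise theory of Scherrer and Deistler (1998) stops at $n-\sqrt n$. Generic identification of singular rational models, where $q<n$, is surveyed by Lippi, Deistler and Anderson (2022).

More sources than sensors can be identified in *instantaneous* mixtures, using non-Gaussianity (Eriksson and Koivunen, 2004) or distinct source spectra (De Lathauwer and Castaing, 2008). Here every series has its own filter for every factor, and the field may be Gaussian. To our knowledge, identification with $q\ge n$ has not been established in that setting.

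Two earlier results point to the role of the lattice dimension. Hayes (1982) showed that one generic finite filter in two or more dimensions is determined by its autocovariance, up to trivial ambiguities. Fröberg, Ottaviani and Shapiro (2012) showed that a general complex form of even degree in $d+1$ variables is a sum of $2^d$ squares. The same volume ratio appears in Theorem 4.2.

Our passage from local to global identification uses the argument of Connelly (2005) for rigid frameworks; see also Gortler, Healy and Thurston (2010). The idea of deleting one series at a time comes from Tanigawa (2015).

### 1.4. Outline

Section 2 gives a motivating example and Section 3 defines the model. Section 4 states the identification results and Section 5 treats estimation. Section 6 concludes. The proofs are in Appendices A–C.

### 1.5. Notation

For finite $J\subset\mathbb Z^d$, $\mathbb R[J]$ is the space of Laurent polynomials $\sum_{\kappa\in J}f_\kappa z^\kappa$, and $f^*(z)=f(z^{-1})$. We write $J-J'=\{\kappa-\kappa':\kappa\in J,\kappa'\in J'\}$ and $a\cdot b=\sum_ja_jb_j$.

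A matrix $B\in\mathbb R[J]^{n\times q}$ has rows $b_i$. Its coefficients form a real $n|J|\times q$ matrix $[B]$. The rank, the column space $\operatorname{col}B$ and the Frobenius norm $\|B\|$ always refer to $[B]$. A property is *generic* if it holds outside the zero set of a nonzero polynomial.

## 2. Motivating example

Suppose that the loadings live on a box with $M$ points along each of $d$ axes, and that the idiosyncratic components are mutually orthogonal. The covariances between distinct series provide $\binom n2(2M-1)^d$ numbers. The loadings have $nqM^d-\binom q2$ parameters modulo rotation. For large $M$, the two counts balance near $q=2^{d-1}(n-1)$.

This information is invisible at a single frequency. Once $q\ge n$, the common spectral density has full rank and no eigen-gap marks $q$.

Counting alone is also unreliable. If $n=2$, the change $(b_1,b_2)\mapsto(b_1C,b_2C^{-\top})$ preserves the cross-covariances for every invertible $C$. Nothing is then identified, although for $d=3$ the count allows $q=3$. Remark 4.1 gives a failure that persists for all large $n$.

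The table shows what holds for $n=41$.

| Support of the loadings | $q^*$ | Source |
|---|---|---|
| One point (static model) | $32$ | Bekker and ten Berge (1997) |
| Time lags $0,\dots,m$ only | at most $39$ | Theorem 4.1 |
| Any three-dimensional box | at least $57$ | Theorem 4.3 |
| A long three-dimensional box | $159$ | Theorem 4.2 |

## 3. Spatio-temporal factor models of bounded range

Fix $n\ge2$, a finite set $\Lambda\subset\mathbb Z^d$ and an integer $\delta\ge0$. The last coordinate is time, so the GSTFM corresponds to $d=3$.

**Definition 3.1** ($(\Lambda,\delta)$-model). A real $n$-dimensional field follows a $(\Lambda,\delta)$-model with $q$ factors and loadings $B\in\mathbb R[\Lambda]^{n\times q}$ if
$$
x_{i\varsigma}=\sum_{j=1}^q\sum_{\kappa\in\Lambda}b_{ij,\kappa}\,u_{j,\varsigma-\kappa}+\xi_{i\varsigma},\qquad \varsigma\in\mathbb Z^d,
$$
where:

- (a) $u$ is an orthonormal white noise field;
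- (b) $\xi$ is zero-mean, second-order stationary, has a spectral density, and is orthogonal to $u$ at all shifts;
- (c) each field $\xi_i$ is orthogonal at all shifts to all but at most $\delta$ of the other fields $\xi_k$.

The idiosyncratic spectra are otherwise arbitrary, and the correlated pairs are unknown. Unlike the GSTFM, the model bounds the range of the loadings. It does not require any factor to be pervasive.

**Definition 3.2** (Identification). $B$ is *identified* if the following holds. Whenever a $(\Lambda,\delta)$-model with loadings $B$ has the same autocovariances as one with $q'\le q$ factors and loadings $B'$, then $q'=q$ and $B'=BO$ for a constant orthogonal matrix $O$. We denote by $q^*(n,\Lambda,\delta)$ the largest $q$ for which generic $B$ is identified, or $0$ if there is none.

For a graph $G$ on $\{1,\dots,n\}$, define
$$
F_G(B)=(b_i\cdot b_k^*)_{(i,k)},
$$
where $(i,k)$ runs over ordered adjacent pairs. The coefficient of $z^h$ in $b_i\cdot b_k^*$ is the lag-$h$ covariance between the two common components. Let $\mathcal G_\delta$ consist of the complements of unions of two graphs of maximum degree at most $\delta$.

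**Proposition 3.1.** *(i) $B$ is identified if and only if it has rank $q$ and, for all $G\in\mathcal G_\delta$ and $B'\in\mathbb R[\Lambda]^{n\times q}$, the equality $F_G(B')=F_G(B)$ implies $B'=BO$ with $O$ orthogonal.*

*(ii) Generic $B$ is identified for every $1\le q\le q^*$.*

The relevant feature of the spatial support is a quantity from additive combinatorics (Plünnecke, 1970).

**Definition 3.3** (Magnification ratio). For finite nonempty $K\subset\mathbb Z^{d-1}$, let
$$
\mu(K)=\min_{\emptyset\ne A\subseteq K}\frac{|K-A|}{|A|}.
$$
We call $K$ *symmetric* if $K=k_0-K$ for some $k_0\in\mathbb Z^{d-1}$.

**Remark 3.1.** Since $|K-A|\ge|K|+|A|-1$, we have $2-1/|K|\le\mu(K)\le|K|$. Applying the lower bound along one axis at a time shows that a box with $M_c$ points along axis $c$ has $\mu=\prod_c(2-1/M_c)$. Thus $\mu=1$ for a point, $\mu=25/9$ for the $3\times3$ square, and $\mu\uparrow4$ for large squares.

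## 4. Identification – Population results

Our first result covers every spatial neighbourhood.

**Theorem 4.1.** *Let $\Lambda=K\times\{0,\dots,m\}$ and $\mu=\mu(K)$.*

*(i) If $K$ is symmetric and $q\ge\mu(n-1)$, then generic $B$ is not identified, for any $m\ge0$ and $\delta\ge0$.*

*(ii) For every $K$ there is a constant $c_K$ such that, for $m\ge2$, generic $B$ is identified whenever*
$$
1\le q\le\frac{\mu\,(n-c_K-6\delta-3)}{1+2\mu(2\delta+1)/(m-1)}. \tag{1}
$$

*In particular, for symmetric $K$,*
$$
\frac{q^*(n,\Lambda,\delta)}{n}\longrightarrow\mu(K)\qquad\text{as}\quad\frac{\delta+1}{\min(n,m)}\longrightarrow0 .
$$

**Remark 4.1.** As $m\to\infty$, parameter counting suggests the constant $|K-K|/|K|$. Let $K\subset\mathbb Z^2$ be the square $A=[-L,L]^2$ together with the boundary of $[-2L,2L]^2$. Then $K-K=[-4L,4L]^2$, so this constant tends to $16$ as $L\to\infty$. However, $K-A\subseteq[-3L,3L]^2$, so $\mu(K)<9$.

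For long boxes the threshold is exact at fixed $n$.

**Theorem 4.2.** *Let $d\ge1$, $n>\max(2,2^{d-1})$ and $\Lambda=\prod_{c=1}^d\{0,\dots,m_c\}$. There is a constant $C_d$ such that, if $\min_c m_c\ge C_dn^2$, then*
$$
q^*(n,\Lambda,0)=2^{d-1}(n-1)-1 .
$$

The threshold is $n-2$ for time series, $2n-3$ for a line observed over time, and $4n-5$ for a plane observed over time. For $d\ge2$, some growth of the range is necessary for this equality. Indeed, by Theorem 4.1(i) and Remark 3.1, each spatial side must have more than $2^{d-2}(n-1)$ points.

Having more factors than series does not require long ranges.

**Theorem 4.3.** *Let $n\ge5$ and $\Lambda=\prod_{c=1}^3\{0,\dots,m_c\}$ with all $m_c\ge1$. Then*
$$
q^*(n,\Lambda,0)\ge3\lfloor(n-3)/2\rfloor .
$$

**Remark 4.2.** These results reduce the frequency-dependent indeterminacy of the GSTFM loadings to a constant rotation, without ordering the lattice. They identify the loadings and the spectra of both components. They do not recover the realized shocks, which for $q>n$ cannot all be linear functions of the data.

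The proofs are in Appendix B. Each constructs one special loading matrix at which the derivative of $F_G$ can be analysed exactly.

For Theorem 4.1, most series load only at lags $0$ and $m$. This rules out perturbations at the intermediate lags, and a few series with arbitrary lags rule out the rest. Theorem 4.2 cannot spare any series. There all series load mainly on the corners of the box, and small additional coefficients, placed on a Sidon set, detect perturbations on its faces.

## 5. Estimating the loadings and the number of factors

Suppose that the field is observed at $N$ lattice points, with $n$, $\Lambda$ and $\delta$ fixed. Let $\hat\gamma_{ik}(h)$ estimate $\gamma_{ik}(h)=\mathrm E(x_{i,\varsigma+h}x_{k\varsigma})$.

**Assumption 5.1.** For all $i,k$ and $h\in\Lambda-\Lambda$, $\hat\gamma_{ik}(h)-\gamma_{ik}(h)=O_P(N^{-1/2})$.

This holds, for instance, for averages over all available pairs in a growing box, when $x$ is a linear field with absolutely summable coefficients and i.i.d. innovations with finite fourth moments.

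For a graph $\Gamma$ of correlated pairs and loadings $B'$, define
$$
Q(B',\Gamma)^2=\sum_{i\ne k,\ \{i,k\}\notin\Gamma}\ \sum_{h\in\Lambda-\Lambda}\Big(\hat\gamma_{ik}(h)-\sum_{\kappa-\kappa'=h}b'_{i,\kappa}\cdot b'_{k,\kappa'}\Big)^2 .
$$
Let $Q_j$ be the minimum of $Q$ over all $\Gamma$ of maximum degree at most $\delta$ and all $B'$ with $j$ columns and $\|B'\|^2\le1+\sum_i\hat\gamma_{ii}(0)$.

Take $\epsilon_N\to0$ with $\sqrt N\epsilon_N\to\infty$. Let $\hat q$ be the smallest $j$ with $Q_j\le\epsilon_N$, or $0$ if there is none, and let $\hat B$ attain $Q_{\hat q}$.

**Theorem 5.1.** *Let $1\le q\le q^*(n,\Lambda,\delta)$. For generic $B$ and every $(\Lambda,\delta)$-model with loadings $B$ satisfying Assumption 5.1,*
$$
\mathrm P(\hat q=q)\to1,\qquad \min_O\|\hat B-BO\|=O_P(N^{-1/2}).
$$

## 6. Conclusions and further developments

With unrestricted loadings on consecutive time lags, a time series panel identifies fewer factors than it has series. With bounded spatial range, a spatio-temporal panel identifies about $\mu(K)$ factors per series, which approaches four for large planar squares.

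Two questions remain open. We have not determined $q^*$ exactly for short ranges; for the $2\times2\times2$ box, Theorem 4.3 and parameter counting place $q^*/n$ asymptotically between $3/2$ and $8-\sqrt{37}\approx1.92$. Also, our estimator solves a nonconvex problem, and we do not know a polynomial-time procedure for $q>n$.

## Appendix A: Preparatory results

### A.1. Proof of Proposition 3.1

(i) Two models with equal autocovariances have the same $F_G$, where $G$ is the complement of the union of their graphs of correlated pairs. Padding $B'$ with zero columns gives sufficiency.

Conversely, if $B$ has rank below $q$, a rotation removes one factor. Suppose next that $F_G(B')=F_G(B)$. Then $BB^{*\top}-B'B'^{*\top}=\Delta_2-\Delta_1$, where each $\Delta_l$ is Hermitian on the torus and is supported on the diagonal and on one of the two graphs defining $G$. For large $c$, the idiosyncratic spectra $cI+\Delta_1$ and $cI+\Delta_2$ give two models with equal autocovariances.

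(ii) Let $B$ be generic with $q<q^*$ columns. We can append columns $Z$ so that $(B,Z)$ is identified. If $F_G(B')=F_G(B)$, then $(B',Z)=(B,Z)O$. Hence $[B'][B']^\top=[B][B]^\top$, and $B'$ is a rotation of $B$. ∎

### A.2. From the derivative to global identification

Fix a graph $G$. For $x,y\in\mathbb R[\Lambda]^n$, put $\varphi(x,y)=(x_iy_k^*+y_ix_k^*)_{(i,k)}$. The derivative of $F_G$ at $B$ is
$$
D_BX=(x_i\cdot b_k^*+b_i\cdot x_k^*)_{(i,k)}=\sum_j\varphi(Be_j,Xe_j).
$$
Its kernel contains $BC$ for every skew-symmetric $C$. Call $B$ *regular* for $G$ if it has rank $q$ and the kernel contains nothing else. Define
$$
W(B)=\{x\in\mathbb R[\Lambda]^n:\ \varphi(x,y)\in\operatorname{im}D_B\ \text{for all }y\}\supseteq\operatorname{col}B .
$$

**Lemma A.1.** *Let $q\le n|\Lambda|$.*

*(i) If some $B$ is regular, then generic $B$ is regular. Otherwise, for generic $B$, the fibre of $F_G$ through $B$ contains points that are not rotations of $B$.*

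*(ii) If some regular $B$ has $W(B)=\operatorname{col}B$, then for generic $B$ that fibre consists of the rotations of $B$.*

*Proof.* The rank of $D_B$ is at most $r=n|\Lambda|q-\binom q2$. A matrix of rank $q$ is regular exactly when equality holds. Part (i) follows from the nonvanishing of a minor and from the constant rank theorem.

For (ii), consider the set where a given $r\times r$ minor of $D_B$ is nonzero. By Cramer's rule, $W(B)$ is there the kernel of a matrix polynomial in $B$. Hence generic $B$ is regular and has $\dim W(B)=q$.

The Zariski closure $\mathcal Y$ of the image of $F_G$ is irreducible of dimension $r$. For generic $B$, the point $F_G(B)$ is nonsingular in $\mathcal Y$, so the Zariski tangent space there equals $\operatorname{im}D_B$.

Suppose $F_G(B')=F_G(B)$. Differentiating at $B'$ the identities $p\circ F_G=0$, for $p$ vanishing on $\mathcal Y$, gives $\operatorname{im}D_{B'}\subseteq\operatorname{im}D_B$. The columns of $B'$ therefore lie in $W(B)$, so $B'=BC$. Then
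$$
D_B\big(B(CC^\top-I)\big)=2F_G(B')-2F_G(B)=0.
$$
By regularity the symmetric matrix $CC^\top-I$ is skew-symmetric, hence zero. ∎

### A.3. Deleting one series

Call a set $P$ of rows *faithful on $J$* if the only $\eta\in\mathbb R[J]^q$ with $b_i\cdot\eta^*=0$ for all $i\in P$ is $\eta=0$. This property is generic as soon as it holds for one $B$.

Let $\kappa_-$ and $\kappa_+$ be the lexicographically smallest and largest points of $J$. Put $g=\kappa_+-\kappa_-$ and $J^\sharp=J\cup(J+g)$.

**Lemma A.2.** *Let $P$ be faithful on $J^\sharp$. Suppose that Laurent polynomials $x_i$ satisfy $x_iz^{-\kappa_\pm}=b_i\cdot\eta_\pm^*$ for all $i\in P$, with $\eta_\pm\in\mathbb R[J]^q$. Then there is $c\in\mathbb R^q$ with $x_i=b_i\cdot c$ for all $i\in P$.*

*Proof.* We have $b_i\cdot(z^g\eta_--\eta_+)^*=0$ on $P$, so $z^g\eta_-=\eta_+$. This vector is supported on $J\cap(J+g)=\{\kappa_+\}$. Hence $\eta_+=z^{\kappa_+}c$. ∎

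Write $\mathcal N(k)$ for the set of neighbours of $k$ in $G$.

**Lemma A.3.** *Suppose that, for all $k$ and $k'$, the matrix $B$ without row $k$ is regular for $G-k$, and $\mathcal N(k)\cap\mathcal N(k')$ is faithful on $\Lambda^\sharp$. Then $B$ is regular for $G$ and $W(B)=\operatorname{col}B$.*

*Proof.* Suppose $D_BX$ vanishes on $G-k$. After subtracting some $BC$ with $C$ skew-symmetric, $X$ is supported on row $k$. If $D_BX=0$, faithfulness forces that row to vanish too. So $B$ is regular.

Let $x\in W(B)$, and let $y$ have the single entry $z^{\kappa_\pm}$ in row $k$. Then $\varphi(x,y)=D_BX$ for some $X$, and this array vanishes on $G-k$. We may thus take $X$ supported on row $k$, with value $\eta_\pm$ there. This gives $x_iz^{-\kappa_\pm}=b_i\cdot\eta_\pm^*$ for $i\in\mathcal N(k)$.

By Lemma A.2, $x=Bc_k$ on $\mathcal N(k)$. Faithfulness of the intersections shows that all the $c_k$ coincide and that every vertex has a neighbour. Hence $x\in\operatorname{col}B$. ∎

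### A.4. Generic convolutions

We use the noncommutative rank theorem in the following form (Garg, Gurvits, Oliveira and Wigderson, 2020, Theorem 1.4). Let $\mathcal L$ be a linear space of complex square matrices with $\dim\mathcal LV\ge\dim V$ for every subspace $V$. Then $\mathcal L\otimes\mathbb C^{t\times t}$ contains an invertible matrix for some $t$.

**Lemma A.4.** *Let $J,K$ be finite nonempty sets and $\lambda=\min_{\emptyset\neq A\subseteq J}|K-A|/|A|$. There is $c=c(J,K)$ such that the rows of a generic $B\in\mathbb R[K]^{p\times q}$ are faithful on $J$ whenever $q\le\lambda(p-c)$.*

*Proof.* The lexicographic leading exponents of a subspace $V\subseteq\mathbb C[-J]$ form a set $-A$ with $|A|=\dim V$. Every point of $K-A$ is a leading exponent in the span $\mathbb C[K]V$. Hence $\dim\mathbb C[K]V\ge\lambda\dim V$.

Write $\lambda=\beta/\alpha$ with positive integers $\alpha,\beta$. Let $\mathcal L=\mathbb C[K]^{\alpha\times\beta}$ act from $\mathbb C[-J]^\beta$ to $\mathbb C[K-J]^\alpha$. If the coordinates of a subspace $V'$ span $V$, then
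$$
\dim\mathcal LV'=\alpha\dim\mathbb C[K]V\ge\beta\dim V\ge\dim V'.
$$
Make the matrices square by adding unrestricted columns, which preserves this inequality. The theorem gives an injective $t\alpha\times t\beta$ matrix over $\mathbb C[K]$. A real one exists too, since a minor is a nonzero polynomial.

Now take $\lfloor p/(t\alpha)\rfloor$ diagonal copies, add rows and delete columns. This proves the lemma with $c=t\alpha$. ∎

## Appendix B: Proofs of the results of Section 4

### B.1. Proof of Theorem 4.1(i)

Take $G$ complete. It suffices to treat $q=\lceil\mu(n-1)\rceil\le n|K|$. Indeed, appending the same columns to two matrices that are not rotations of each other preserves that property.

The function $A\mapsto|K-A|-\mu|A|$ is nonnegative and submodular, so its zeros are closed under unions. If $A$ is a zero, so is $k_0-A$. We may therefore choose a minimizer with $A=k_0-A$, and then $K-A=A-K$.

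Consider matrices $X$ supported on $A\times\{0,\dots,m\}$. They form a space of dimension $nq|A|(m+1)$. The entries of $D_BX$ are supported on $(K-A)\times\{-m,\dots,m\}$, and entry $(k,i)$ is determined by entry $(i,k)$. So $D_BX=0$ consists of at most
$$
\tbinom n2\,\mu|A|(2m+1)\le nq|A|\big(m+\tfrac12\big)
$$
equations. Its solution space has dimension at least $nq|A|/2$.

A solution $BC$ with $C$ skew-symmetric has this support only if the columns of $C$ are annihilated by the coefficients of $B$ outside $A\times\{0,\dots,m\}$. For generic $B$, that null space has dimension
$$
q_1=\big(q-n(m+1)|K\setminus A|\big)_+\le\min(q,n|A|).
$$
Such solutions form a space of dimension $\binom{q_1}2<nq|A|/2$. Thus generic $B$ is not regular, and Lemma A.1(i) applies. ∎

### B.2. Proof of Theorem 4.1(ii)

Put $s=\lceil2q/(m-1)\rceil$ and $p=n-(2\delta+1)(s+2)$. By (1), $q\le\mu(p-c_K)$.

Any $A\subseteq K^\sharp$ has at least half of its points in one translate of $K$, so $|K-A|\ge\mu|A|/2$. By Lemma A.4 we can choose $c_K$ so that the following hold for generic $\beta_i,\gamma_i\in\mathbb R[K]^q$ and every set $P$ of at least $p$ indices:

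- (L1) the rows $(\beta_i)_{i\in P}$ are faithful on $K$, and so are the rows $(\gamma_i)_{i\in P}$;
- (L2) the two families together are faithful on $K^\sharp$.

We use rows of the form
$$
b_i=\beta_i+z_d^m\gamma_i. \tag{2}
$$
A subscript $t$ denotes the coefficient of $z_d^t$. Fix $G\in\mathcal G_\delta$; each vertex has at most $2\delta$ other vertices that are not its neighbours. We verify the hypotheses of Lemma A.3, each at a suitable $B$ and hence generically.

*Step 1: any $p$ rows of the form (2) are faithful on $\Lambda^\sharp$.* The time slices of $\Lambda^\sharp$ are $K$ for $0\le t<m$, the set $K^\sharp$ for $t=m$, and a translate of $K$ for $m<t\le2m$.

Suppose $b_i\cdot\eta^*=0$ on $P$. The positive powers of $z_d$ give $\gamma_i\cdot\eta_t^*=0$ for $t<m$. The powers below $-m$ give $\beta_i\cdot\eta_t^*=0$ for $t>m$. By (L1), only $\eta_m$ can be nonzero, and it vanishes by (L2).

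Since $|\mathcal N(k)\cap\mathcal N(k')|\ge n-2(2\delta+1)\ge p$, the faithfulness hypothesis holds generically.

*Step 2: a special matrix for $G-k_1$.* Fix a vertex $k_1$ and choose a set $P_1$ of $s$ other vertices. Let $P_0$ consist of the vertices of $G-k_1$ outside $P_1$ that are adjacent to all of $P_1$. Then $|P_0|\ge n-1-(2\delta+1)s$, so every vertex has at least $p$ neighbours in $P_0$.

Give the rows in $P_0$ the form (2). Support the rows in $P_1$ on lags $1,\dots,m-1$. Choose their $s(m-1)\ge2q$ coefficients $b_{k,t}$ to include all the vectors $z^{k_\pm}e_j$, where $k_\pm$ are the lexicographic extremes of $K$. The remaining rows are arbitrary. Suppose that $D_BX=0$ on $G-k_1$.

*Step 3: intermediate lags.* For adjacent $i,k\in P_0$ and $0<t<m$, the coefficient of $z_d^t$ reads
$$
x_{i,t}\cdot\beta_k^*+\gamma_i\cdot x_{k,m-t}^*=0 .
$$
When $\gamma=0$, this linear system has only the zero solution, by (L1). The same is therefore true for generic $(\beta,\gamma)$. So on $P_0$ the matrix $X$ involves only lags $0$ and $m$.

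*Step 4: extreme lags.* For $i\in P_0$ and $k\in P_1$, collect the powers of $z_d$ congruent to $-t$ modulo $m$. This gives
$$
x_i\cdot b_{k,t}^*+b_i\cdot x_{k,t}^*=0,\qquad0<t<m .
$$
For each column $j$, we obtain $x_{ij}z^{-k_\pm}=b_i\cdot\eta_\pm^*$ on $P_0$, with $\eta_\pm\in\mathbb R[K]^q$. By (L2) and Lemma A.2 with $J=K\times\{0\}$, we have $X=BC$ on $P_0$ for a constant matrix $C$.

*Step 5: $C$ is skew-symmetric.* Let $M=C+C^\top$. For adjacent $i,k\in P_0$, the coefficient of $z_d^{-m}$ gives $\beta_i\cdot(\gamma_kM)^*=0$. By (L1), $\gamma_kM=0$ for all $k\in P_0$. By (L1) again, $M=0$.

The matrix $X-BC$ now lies in the kernel and vanishes on $P_0$. Every other vertex has $p$ neighbours in $P_0$, so its row vanishes by Step 1. Step 1 also shows that $B$ has rank $q$.

Thus $B$ is regular for $G-k_1$. Lemmas A.3 and A.1 and Proposition 3.1 finish the proof, since $\mathcal G_\delta$ is finite. ∎

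### B.3. Proof of Theorem 4.2

Put $\nu=2^{d-1}$. Theorem 4.1(i) and Remark 3.1 give $q^*<\nu(n-1)$. It remains to verify the hypothesis of Lemma A.1(ii) for the complete graph and $q=\nu(n-1)-1$.

Write $\mathbf m=(m_1,\dots,m_d)$. The reversal $\tilde f=z^{\mathbf m}f^*$ preserves $\mathbb R[\Lambda]$. After multiplying all arrays by $z^{\mathbf m}$,
$$
D_BX=X\tilde B^\top+B\tilde X^\top,
$$
where diagonal entries are always discarded.

Let $w_c=z_c^{m_c}$, and let $E$ be the span of the $2^d$ monomials $w^\varepsilon$, $\varepsilon\in\{0,1\}^d$. An element of $E^n$ *lies on a facet* if, for some $c$, all its monomials have the same degree in $w_c$.

**Lemma B.1.** *There are $B_0\in E^{n\times q}$ of rank $q$, with rows $b_i$, and nonzero $h^0,\dots,h^\nu\in\mathbb R^n$ such that:*

- *(a) the map $\Phi(\eta,\zeta)=(\eta_i\cdot\tilde b_k+b_i\cdot\zeta_k)_{i\ne k}$ is injective on $(\mathbb R^{n\times q})^2$;*
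- *(b) if $x,y\in E^n$ and $(x_ih^l_k+h_i^ly_k)_{i\ne k}\in\operatorname{im}\Phi$ for every $l$, then $x\in\operatorname{col}B_0$;*
- *(c) no nonzero element of $\operatorname{col}B_0$ lies on a facet.*

*Proof.* Property (c) is generic, because the coefficients on the opposite facet form a $\nu n\times q$ matrix and $q<\nu n$.

Where (a) holds, the pairs $(x,y)$ in (b) form a space containing $\operatorname{col}B_0\times\operatorname{col}\tilde B_0$. As in Lemma A.1, its generic dimension is its minimal dimension. So it suffices to find one example satisfying (a) in which this space has dimension $2q$.

Let $E_0\subset E$ be the $\nu$-dimensional subspace free of $w_d$, so that $E=E_0\oplus\tilde E_0$. Choose generic linear maps $\pi_i:\mathbb R^{\nu+1}\to E_0$, and let $v_i$ span $\ker\pi_i$. Since $n\ge\nu+1$, the $v_i$ span $\mathbb R^{\nu+1}$. For the same reason, for each $k$ the vectors $\pi_iv_k$, $i\ne k$, span $E_0$.

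Let $U\subset E_0^n$ be the orthogonal complement of $\{(\pi_iv)_i:v\in\mathbb R^{\nu+1}\}$. Its dimension is $\nu n-\nu-1=q$. Take a basis of $U$ as the columns of $B_0$.

Each $\pi_k$ is onto, so no nonzero element of $U$ is supported on one row. The two terms of $\Phi$ lie in the complementary spaces $\tilde E_0$ and $E_0$. Together these facts prove (a).

Now let $(x,y)$ be as in (b), with $E_0$-components $x^0,y^0$. Fix $k$, pair the $E_0$-component of entry $(i,k)$ with $\pi_iv_k$, and sum over $i\neq k$. As $\pi_kv_k=0$, this annihilates $\operatorname{im}\Phi$. Hence
$$
h_k^l\lambda_k+\sum_{i\ne k}h_i^l\langle\pi_iv_k,y_k^0\rangle=0,\qquad\lambda_k=\sum_i\langle\pi_iv_k,x_i^0\rangle .
$$
The left side is a linear form in $h^l$ that depends injectively on $(\lambda_k,y_k^0)\in\mathbb R\times E_0$. For $\nu+1$ generic vectors $h^l$, it follows that $\lambda_k=0$ and $y_k^0=0$ for all $k$.

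Thus $x^0\in U$ and $y^0=0$. The same argument applies to the $\tilde E_0$-components, after reversal and transposition. Altogether $x\in U$ and $y\in\tilde U$. ∎

We sort monomials by the residue of their exponent modulo $(m_1,\dots,m_d)$, represented in $\prod_c[0,m_c)$. A residue is *interior* if no coordinate is zero, and *boundary* otherwise. Write $X^{(\rho)}$ for the part of $X$ with residue $\rho$, and $D_0=D_{B_0}$.

For interior $\tau$,
$$
(D_0X)^{(\tau)}=z^\tau\,\Phi(X_\tau,X_{\mathbf m-\tau}), \tag{3}
$$
where $X_\tau$ is the coefficient of $z^\tau$. By (a), elements of $\ker D_0$ have only boundary residues.

We also use the following observation. Let $x\in\mathbb R[\Lambda]^n$, and let $a$ and $\tau\equiv\rho-a$ be interior. Then $z^{\mathbf m-a}x^{(\rho)}=z^\tau x'$, where
$$
x'=z^{-\rho}x^{(\rho)}\prod_{c:\,\rho_c>a_c}w_c\ \in E^n. \tag{4}
$$
If $\rho\ne0$, then $x'$ lies on a facet. If $\rho=0$, then $x'=x^{(0)}$. So, by (c),
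$$
x'\in\operatorname{col}B_0\ \Longrightarrow\ x^{(\rho)}\in\operatorname{col}B_0. \tag{5}
$$

*The perturbation.* Put $L=(2d+1)(\nu+1)q$ and $T=8L^2$. Choose $C_d$ so that $m_c\ge5T$ for all $c$.

For a prime $p\in[L,2L]$, the integers $2pk+(k^2\bmod p)$, $0\le k<p$, have distinct nonzero differences (Erdős and Turán, 1941). After a translation we obtain $a_1<\dots<a_L$ in $[T,2T)$ with this property. Their pairwise sums are then distinct up to order.

Cut the indices into $2d+1$ consecutive runs of equal length. In each run, let $H_\alpha$ go through all the matrices $h^le_j^\top$. With $\mathbf 1=(1,\dots,1)$, set
$$
H=\sum_{\alpha=1}^Lz^{a_\alpha\mathbf 1}H_\alpha,\qquad B_t=B_0+tH .
$$

**Lemma B.2.** *Let $X\in\ker D_0$, let $M$ be a constant $q\times q$ matrix, and suppose that $D_HX+HM\tilde H^\top\in\operatorname{im}D_0$. Then $X=B_0C$ for a constant matrix $C$, and $M=0$.*

*Proof.* Fix a boundary residue $\rho$. Say that coordinate $c$ *excludes* a run if one of the following holds:

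- $\rho_c$ lies in the closed interval spanned by the $a_\alpha$ of the run;
- $\rho_c\equiv a_\alpha-a_\beta\pmod{m_c}$ for some $\alpha$ in the run and some $\beta\ne\alpha$;
- $\rho_c\equiv a_\alpha+a_\beta\pmod{m_c}$ for some $\alpha$ in the run and some $\beta$.

The three cases involve the ranges $[T,2T)$, $(-T,T)$ and $[2T,4T)$, which are disjoint modulo $m_c$. By uniqueness of differences and sums, each coordinate excludes at most two runs. Fix a run that is not excluded.

For $\alpha$ in this run, the residue $\tau\equiv\rho-a_\alpha\mathbf 1$ is interior. We have
$$
D_HX=\sum_\beta\big(z^{\mathbf m-a_\beta\mathbf 1}XH_\beta^\top+z^{a_\beta\mathbf 1}H_\beta\tilde X^\top\big).
$$
Both $X$ and $\tilde X$ have only boundary residues. By the choice of the run, the only term with residue $\tau$ is $z^{\mathbf m-a_\alpha\mathbf 1}X^{(\rho)}H_\alpha^\top$.

The matrix $HM\tilde H^\top$ contributes nothing to this residue. Indeed, some coordinate of $\tau$ is congruent to $-a_\alpha$, and $0<a_\alpha+a_\beta-a_\gamma<3T$ for all $\beta,\gamma$.

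For each column $x$ of $X$, the vector $x'$ in (4) is the same throughout the run. By (3), $(x_i'h_k^l)_{i\ne k}\in\operatorname{im}\Phi$ for every $l$. Property (b) and (5) give $x^{(\rho)}\in\operatorname{col}B_0$. Summing over $\rho$, we obtain $X=B_0C$.

Since $D_H(B_0C)=D_0(HC^\top)$, we now have $HM\tilde H^\top\in\operatorname{im}D_0$. Take $H_\alpha=h^0e_j^\top$ in the second run and $H_\beta=h^le_{j'}^\top$ in the first. The part with interior residue $\tau=(a_\alpha-a_\beta)\mathbf 1$ is
$$
z^\tau z^{\mathbf m}M_{jj'}\,h^0(h^l)^\top.
$$
If $M_{jj'}\ne0$, then (3) and (b) give $z^{\mathbf m}h^0\in\operatorname{col}B_0$, contradicting (c). ∎

*Regularity of $B_t$.* Let $\mathcal M$ be the space of symmetric $M$ with $D_0(B_0M)=0$. Choose a complement $\mathcal X_1$ of $\ker D_0$, and a space $\mathcal X_2$ such that
$$
\ker D_0=\mathcal X_2\oplus B_0\mathcal M\oplus\{B_0C:C^\top=-C\}.
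$$
On $\mathcal X_1\oplus\mathcal X_2\oplus\mathcal M$, which has dimension $n|\Lambda|q-\binom q2$, define
$$
\Psi_t(X_1,X_2,M)=D_{B_t}X_1+D_HX_2+HM\tilde H^\top .
$$
By Lemma B.2, $\Psi_0$ is injective. Moreover,
$$
D_{B_t}X_2=tD_HX_2,\qquad D_{B_t}(B_0M-tHM)=-2t^2HM\tilde H^\top .
$$
Hence $\operatorname{im}\Psi_t\subseteq\operatorname{im}D_{B_t}$ for $t\ne0$. By comparing dimensions, $B_t$ is regular for small $t\neq0$, and $\operatorname{im}D_{B_t}=\operatorname{im}\Psi_t$ converges to $\operatorname{im}\Psi_0$ as $t\to0$.

*The space $W(B_t)$.* Suppose that $\dim W(B_t)>q$ along a sequence $t\to0$. By compactness of the Grassmannian, there is a $(q+1)$-dimensional space of vectors $x$ such that $\varphi(x,y)\in\operatorname{im}\Psi_0$ for all $y$.

Let $\rho$ be any residue. Choose $\tau\in[2T,3T]^d$ with $\tau_c\ne\rho_c$ for all $c$, so that $a\equiv\rho-\tau$ is interior. No coordinate of $\tau$ is congruent to any $\pm a_\beta$ or $a_\beta-a_\gamma$. Therefore the part with residue $\tau$ of any element of $\operatorname{im}\Psi_0$ lies in $z^\tau\operatorname{im}\Phi$.

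For $\varphi(x,z^ah^l)$, this part is $z^\tau(x_i'h_k^l+h_i^ly_k')$. Here $x'$ is given by (4), and $y'\in E^n$ does not depend on $l$. By (b) and (5), $x^{(\rho)}\in\operatorname{col}B_0$.

Since $\rho$ was arbitrary, $x\in\operatorname{col}B_0$. This space has dimension $q$, a contradiction. So $W(B_t)=\operatorname{col}B_t$ for small $t\ne0$, and Lemma A.1(ii) applies. ∎

### B.4. Proof of Theorem 4.3

We keep the reversal notation. Let $R=\bigoplus_{l\ge0}R_l$, where $R_l$ consists of the complex polynomials with exponents in $\prod_c\{0,\dots,lm_c\}$. This is a normal semigroup ring of dimension four, hence Cohen–Macaulay (Hochster, 1972).

**Lemma B.3.** *For generic $2\times3$ matrices $S,H$ over $R_1$:*

- *(a) the kernel of $S$ on $R^3$ is generated by its vector of signed maximal minors $\sigma\in R_2^3$;*
- *(b) if $X,Y\in R_1^{2\times3}$ and $XH^\top+SY^\top=0$, then $X=SC$ with $C$ constant.*

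*Proof.* At each point of $\operatorname{Proj}R=(\mathbb P^1)^3$, loss of rank is a condition of codimension two on $S$. A dimension count shows that generic $S$ and $H$ lose rank on disjoint sets of dimension at most one.

The ideal of maximal minors of $S$ therefore has grade at least two. The Buchsbaum–Eisenbud criterion (Eisenbud, 1995, Theorem 20.9) makes
$$
0\to R\xrightarrow{\ \sigma\ }R^3\xrightarrow{\ S\ }R^2
$$
exact. This proves (a). It also shows that $V=\operatorname{coker}S$ has depth at least two at the homogeneous maximal ideal.

Tensor the corresponding resolution for $H$ with $V$, obtaining $0\to V\to V^3\to V^2$. Its homology has finite length, because the two degeneracy sets are disjoint. The acyclicity lemma (Eisenbud, 1995, Lemma 20.11) states that a finite complex whose $i$th term has depth at least $i$, and whose higher homology has finite length, has no higher homology. So the complex is exact at $V^3$.

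In (b), the columns of $X$ give an element of degree one in the kernel of $V^3\to V^2$. The map $V\to V^3$ raises degree by two, so this element is zero. Thus $X=SC$. ∎

Let $s=\lfloor(n-3)/2\rfloor$ and $q=3s$. Give $2s$ rows the block-diagonal form $\operatorname{diag}(S_1,\dots,S_s)$, with generic real $2\times3$ blocks.

These rows are faithful on $\Lambda^\sharp$. Indeed, suppose they annihilate $\eta^*$. Then each block of $z^{2\mathbf m}\eta^*$ is a constant multiple of the corresponding $\sigma$, and is supported on $\Lambda^\sharp$. But generic $\sigma$ has a nonzero coefficient at $(2m_1,0,0)\notin\Lambda^\sharp$, so $\eta=0$. As $n-2\ge2s$, the faithfulness hypothesis of Lemma A.3 holds generically.

Now consider the complete graph on $n-1\ge2s+2$ vertices. To the block rows add two generic rows $(H_1,\dots,H_s)$, and arbitrary further rows. Suppose $D_BX=0$, and partition the block rows of $X$ into $2\times3$ blocks $X_{ab}$.

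For $a\ne b$ we have $X_{ab}\tilde S_b^\top+S_a\tilde X_{ba}^\top=0$. By Lemma B.3, $X_{ab}=S_aC_{ab}$. The equations between block $a$ and the two added rows then take the form $X_{aa}\tilde H_a^\top+S_aY^\top=0$, with $Y$ over $R_1$. Hence $X_{aa}=S_aC_{aa}$ as well, and $X=BC$ on the block rows. We may take $C$ real.

Put $M=C+C^\top$. For $a\ne b$ we have $S_aM_{ab}\tilde S_b^\top=0$, and Lemma B.3(a), applied twice, gives $M_{ab}=0$.

For $a=b$, the two rows $f_1,f_2$ of $S_a$ satisfy $f_1M_{aa}\tilde f_2^\top=0$. The nine products of their entries are generically linearly independent, as the choice $f_1=(1,z_1,z_2)$, $\tilde f_2=(1,z_3,z_1z_2)$ shows. So $M_{aa}=0$.

Thus $C$ is skew-symmetric. Faithfulness of the block rows gives $X=BC$ on all other rows, so $B$ is regular. Lemmas A.3 and A.1 complete the proof. ∎

## Appendix C: Proof of Theorem 5.1

By Proposition 3.1 and Lemma A.1(i), generic $B$ is identified and is regular for every $G\in\mathcal G_\delta$. Fix such a $B$ and put $\operatorname{dist}(B')=\min_O\|B'-BO\|$. We claim that, on every bounded set,
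$$
\operatorname{dist}(B')\le C\,\|F_G(B')-F_G(B)\|\qquad\text{for all }G\in\mathcal G_\delta. \tag{6}
$$
Rotate $B'$ so that $X=B'-B$ has norm $\operatorname{dist}(B')$. Then $X$ is orthogonal to the tangent space of the orbit of $B$, which is $\ker D_B$. Since
$$
F_G(B+X)-F_G(B)=D_BX+F_G(X),
$$
inequality (6) holds when $\|X\|$ is small. Away from the orbit, it follows from identification and compactness.

Let $\Gamma_0$ be the true graph of correlated pairs. Because $\|B\|^2\le\sum_i\gamma_{ii}(0)$, with probability tending to one the pair $(B,\Gamma_0)$ is feasible and all feasible matrices lie in a fixed ball. Hence $Q_q=O_P(N^{-1/2})$.

For any feasible $(B',\Gamma)$ with at most $q$ columns, pad $B'$ with zeros and apply (6) to the complement of $\Gamma\cup\Gamma_0$. This gives, uniformly,
$$
\operatorname{dist}(B')\le C\,Q(B',\Gamma)+O_P(N^{-1/2}). \tag{7}
$$
If $B'$ has fewer than $q$ columns, $\operatorname{dist}(B')$ is at least the smallest singular value of $[B]$, which is positive. So, with probability tending to one, $Q_j>\epsilon_N$ for all $j<q$ and $Q_q\le\epsilon_N$. Thus $\hat q=q$, and (7) applied to $\hat B$ gives the rate. ∎
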